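# Closed Form and Uniform Normality of the Conditional Likelihood in Dynamic Panel Logit Models with Markovian Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic panel logit model, conditioning on transition counts removes both the fixed effect and an individual-specific Markov feedback process. The resulting likelihood is normalized by a sum over exponentially many paths. We show that, up to a constant, it equals the static conditional logit likelihood divided by one explicit determinant. It can therefore be computed in polynomial time, even with continuous regressors. Its normalizing sum has no complex zeros in a strip whose width is sharp and does not depend on the length of the panel. Consequently, the conditional maximum likelihood estimator obeys a finite-sample normal approximation that requires no stationarity, no mixing, and no relation among the numbers of individuals, periods and states. We also bound the effect of ignoring feedback and prove an efficiency result for every fixed panel length.

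**JEL Codes:** C12, C23, C25

**Keywords:** Dynamic Panel Logit, Markovian Feedback, Conditional Likelihood, Euler Trails, Zero-Free Regions, Uniform Inference.

## 1 Introduction

A choice made today often changes the circumstances in which the next one is made. Working affects health, and buying affects the offers a customer receives. When these responses differ across people, a panel model of choice carries an unknown intercept and an unknown transition kernel for every individual.

Shin (2025) shows that, in the logit model, both can be removed by conditioning on the transition counts of the covariate and the number of successes. That paper determines which coefficients survive the conditioning by asking whether the relevant statistics vary at all over the paths that share the counts. This paper asks how they are distributed over those paths. The answer decides whether the likelihood can be evaluated, since the number of paths grows exponentially with the panel length. It also decides whether the usual standard errors can be trusted when individuals are few, panels are long, or the covariate takes many values.

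Conditional likelihoods for binary sequences go back to Cox (1958) and Chamberlain (1980, 1985). Honoré and Kyriazidou (2000) add strictly exogenous covariates to the dynamic model, and Aguirregabiria, Gu and Luo (2021) allow forward-looking behavior. With unrestricted feedback, point identification fails (Bonhomme, Dano and Graham, 2023). Bartolucci and Nigro (2012) and Pigini and Bartolucci (2022) obtain tractable conditional likelihoods from approximating or modified models. The exact static likelihood is computed by a recursion (Gail, Lubin and Rubinstein, 1981), but that recursion does not impose the requirement that transitions link up into a single path.

The closest counting result is the formula of Whittle (1955), which Dawson and Good (1957) connect with Euler circuits. It counts the paths of a chain when all of its transition counts are fixed. Shin's statistic leaves some of these counts free, and they carry all the information about the parameter. Summing Whittle's formula over them still involves exponentially many terms.

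For inference, Andersen (1970) covers many individuals and a fixed number of periods. Long-panel theory, as in Hahn and Kuersteiner (2011), uses bias corrections together with mixing and rate conditions. For a single $2\times2$ table, Kou and Ying (1996) obtain normality from a diverging conditional variance alone, because the generating polynomial has only real zeros. That property fails under feedback. Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) show that a zero-free strip can take its place. Such a strip is known for Euler tours of digraphs in which every vertex is visited twice (Bouchet, 1987; see Anari, 2026).

This paper makes two main contributions.

1. It gives a closed form for the conditional likelihood, in a model that contains the specifications of Shin's Propositions 1 and 3 and also allows continuous regressors.
2. It establishes a sharp zero-free strip for any pattern of visits, which yields a normal approximation with an absolute constant. For the state dependence coefficient, the error is $O(I^{-1/2}\log I)$, where $I\ge2$ is the conditional information. This holds even for one individual whose number of states is proportional to the length of the series.

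The closed form also shows that feedback changes the static score and information by a bounded amount per state, however long the panel. Finally, when the supports are finite, we show that the sufficient statistic is complete.

Section 2 presents the model, the closed form and the zero-free strip. Section 3 draws the consequences for inference, and Section 4 concludes. Proofs are in the Appendix.

## 2 Structure of the Conditional Likelihood

### 2.1 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, the researcher observes an outcome $Y_{it}\in\{0,1\}$, a state $X_{it}$ in a countable set $\mathcal X$, and regressors $W_{it}\in\mathbb R^d$. Write $V_{it}=(X_{it},Y_{it})$. The initial value $V_{i0}$ is also observed.

Individual $i$ has an unknown function $\alpha_i:\mathcal X\to\mathbb R$ and an unknown kernel $G_i$. All probabilities are conditional on $(V_{i0},\alpha_i,G_i)_{i\le N}$, whose joint distribution is unrestricted.

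**Assumption 2.1** (Independence). *The paths of different individuals are independent.*

**Assumption 2.2** (Logit outcome). *With $F$ the logistic distribution function,*

$$P(Y_{it}=1\mid X_{it},W_{it},\text{ history up to }t-1)=F\big(\alpha_i(X_{it})+\theta'W_{it}\big).$$

**Assumption 2.3** (Markovian feedback). *Given the history up to $t-1$, the pair $(X_{it},W_{it})$ has distribution $G_i(\cdot\mid V_{it-1})$.*

The kernel may be discrete, continuous or degenerate, and it need not be irreducible. The restrictions are that it is constant over time and that $W_{it}$ affects the future only through $V_{it}$. Two special cases are of particular interest.

* **Case I** (Shin, 2025, Proposition 1). Here $W_{it}=Y_{it-1}$, $\theta=\rho$ and $\alpha_i(x)=\alpha_i+\beta x$. To condition on $X_{i1}$, let $X_{i0}$ be an extra state that leads to $X_{i1}$ with certainty and is never revisited.
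* **Case II** (Shin, 2025, Proposition 3). There is one state, $\theta=(\rho,\beta)'$, and $W_{it}$ consists of $Y_{it-1}$ and a covariate whose distribution depends on $Y_{it-1}$. The covariate is discrete in that paper but may be continuous here.

*Remark 2.1.* The model covers a forward-looking agent in a stationary infinite-horizon problem. Under Assumption 2.3, the continuation value depends only on $(X_{it},Y_{it})$, so $\alpha_i(\cdot)$ absorbs it. This device is the one used by Aguirregabiria et al. (2021).

Drop the index $i$ for the rest of this section. Call $(V_{t-1},X_t,W_t)$ the *record* of period $t$. Let $S$ consist of $V_0$, $V_T$ and the unordered list of the $T$ records. In Cases I and II, $S$ is equivalent to Shin's statistic together with the initial condition. Let $\mathcal D_s$ be the finite set of paths with $S=s$, and let $U=\sum_tW_tY_t$.

**Lemma 1.** *Under Assumptions 2.2 and 2.3, conditionally on $S=s$, a path in $\mathcal D_s$ has probability*

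$$\frac{\exp(\theta'U)}{Z(\theta)},\qquad Z(\theta)=\sum_{\text{paths in }\mathcal D_s}\exp(\theta'U). \tag{1}$$

For the proof, see Appendix B.

### 2.2 Closed Form

Let $J_x=\{1\le t\le T:X_t=x\}$, $n_x=|J_x|$ and $k_x=\sum_{t\in J_x}Y_t$. Put $z_t=\exp(\theta'W_t)$. Let $e_k$ be the elementary symmetric polynomial of degree $k$, with $e_0=1$ and $e_{-1}=0$.

A researcher who ignored feedback would run the static conditional logit with one stratum per state. Its denominator and fitted probabilities are

$$Z^C(\theta)=\prod_xe_{k_x}(z_{J_x}),\qquad \mu_t(\theta)=\frac{z_t\,e_{k_x-1}(z_{J_x\setminus t})}{e_{k_x}(z_{J_x})}\quad(t\in J_x). \tag{2}$$

Let $\mathcal V$ be the set of values among $V_0,\dots,V_T$ that differ from $V_T$. Let $\delta_v\in\mathbb R^{\mathcal V}$ be the unit vector at $v$ if $v\in\mathcal V$, and the zero vector otherwise. For $m\in\mathbb C^T$, define

$$L(m)=\sum_{t=1}^T\delta_{V_{t-1}}\Big[\delta_{V_{t-1}}-(1-m_t)\,\delta_{(X_t,0)}-m_t\,\delta_{(X_t,1)}\Big]',\qquad \Delta(m)=\det L(m), \tag{3}$$

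with $\Delta=1$ if $\mathcal V$ is empty. Thus $L(m)$ is the reduced Laplacian of the observed transitions, with each current outcome $Y_t$ replaced by $m_t$.

Finally, let $r_v=\#\{1\le t\le T:V_{t-1}=v\}$, and let $\Pi$ be the product of the factorials of the multiplicities of the distinct records.

**Proposition 1.** *For every $\theta\in\mathbb C^d$ with $Z^C(\theta)\neq0$, and in particular for every real $\theta$,*

$$Z(\theta)=c\;Z^C(\theta)\,\Delta\big(\mu(\theta)\big),\qquad c=\frac{r_{V_T}!\prod_{v\in\mathcal V}(r_v-1)!}{\Pi}. \tag{4}$$

For the proof, see Appendix B. Up to a term free of $\theta$, the exact conditional log likelihood is therefore

$$\underbrace{\theta'U-\log Z^C(\theta)}_{\text{static conditional logit}}\;-\;\log\det L\big(\mu(\theta)\big). \tag{5}$$

The quantities in (2) are obtained by multiplying out $\prod_{t\in J_x}(1+z_t\zeta)$ from the left and from the right. Evaluating (5) thus takes $O(Td+T^2+|\mathcal V|^3)$ arithmetic operations, where $|\mathcal V|\le T$.

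In Case II the determinant is a scalar. If $Y_0,\dots,Y_T$ are not all equal, then

$$\Delta(\mu)=\begin{cases}\sum_t(1-Y_{t-1})\,\mu_t,&Y_T=1,\\[2pt] \sum_tY_{t-1}\,(1-\mu_t),&Y_T=0.\end{cases}$$

As an example, take one state, $W_t=Y_{t-1}$ and $(Y_0,\dots,Y_3)=(0,0,1,1)$. Then $Z^C=1+2e^\rho$, $\mu_1=\mu_2=(1+e^\rho)/(1+2e^\rho)$ and $c=1/2$. Formula (4) gives $Z=1+e^\rho$, which matches the two paths $(0,1,0,1)$ and $(0,0,1,1)$.

*Remark 2.2.* In Case I, $Z$ is a polynomial of degree at most $T$ in $e^\rho$. Hence $T+1$ evaluations of (4) give the whole conditional distribution of $U$, and with it exact tests for $\rho$.

### 2.3 Absence of Zeros

The conditional moment generating function of $U$ is a ratio of two values of $Z$. Its complex zeros govern how close $U$ is to normal.

Call a state *active* if $0<k_x<n_x$. Let $\mathcal M$ be the set of $m\in\mathbb C^T$ such that $m_t=Y_t$ whenever $X_t$ is inactive, and

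$$\sum_{t\in J_x}m_t=k_x,\qquad\sum_{t\in J_x}|m_t|^2<k_x\qquad\text{for every active }x.$$

The first of the following lemmas places the fitted values in $\mathcal M$. The second shows that the determinant cannot vanish there.

**Lemma 2.** *Suppose that $z\in\mathbb C^T$ has nonzero entries and that, for each active $x$, the numbers $(z_t)_{t\in J_x}$ lie in an open sector with vertex $0$ and angle $\pi/2$. Then the quantities in (2) satisfy $Z^C\ne0$ and $\mu\in\mathcal M$.*

**Lemma 3.** *$\Delta(m)\neq0$ for every $m\in\mathcal M$.*

For $a\in\mathbb R^d$, let $\omega(a)$ be the largest value of $|a'(W_s-W_t)|$ over pairs of periods in the same active state. Set $\omega(a)=0$ if no state is active.

**Proposition 2.** *If $\theta,\eta\in\mathbb R^d$ and $\omega(\eta)<\pi/2$, then $Z(\theta+\mathrm i\eta)\ne0$.*

For the proofs, see Appendix B. The constant $\pi/2$ cannot be increased. In Case I, consider the two paths

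$$\begin{array}{ccccccc}
&Y_0&V_1&V_2&V_3&V_4&V_5\\\hline
A:&1&(1,1)&(2,1)&(3,0)&(1,0)&(2,0)\\
B:&1&(1,0)&(2,1)&(3,0)&(1,1)&(2,0)
\end{array}$$

They form an entire set $\mathcal D_s$, because the choice of $Y_1$ forces the rest of the path. Since $U=2$ on $A$ and $U=0$ on $B$, we have $Z=1+e^{2\rho}$, which vanishes at $\rho=\mathrm i\pi/2$. The example also shows that the zeros in $e^\rho$ need not be real, unlike those of a $2\times2$ table.

**Corollary 1.** *In Case I, conditionally on $S$, the statistic $\sum_tY_{t-1}Y_t$ is distributed as a sum of independent random variables with values in $\{0,1,2\}$.*

Indeed, $\omega(\eta)\le|\eta|$, so $Z$, as a polynomial in $e^\rho$, has no zero with positive real part. Its monic real irreducible factors therefore have nonnegative coefficients, and each has degree one or two.

## 3 Inference in Panels of Any Shape

### 3.1 Uniform Normal Approximation

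Now let $S=(S_1,\dots,S_N)$, and define

$$\ell(\theta)=\sum_i\big\{\theta'U_i-\log Z_i(\theta)\big\},\qquad I(\theta)=-\nabla^2\ell(\theta).$$

Let $\theta_0$ be the true value and $\hat\theta$ the maximizer of $\ell$ over $\mathbb R^d$. When $I(\theta_0)$ is nonsingular, define the leverage

$$h=\max\big|I(\theta_0)^{-1/2}(W_{is}-W_{it})\big|,$$

where the maximum is over individuals and over pairs of periods in the same active state. Given $\theta_0$, it is a function of $S$. It measures the influence of a single period, so it can be small even when one individual supplies all the information.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Under Assumptions 2.1–2.3, whenever $I(\theta_0)$ is nonsingular, for every $a\ne0$ and $r\in\mathbb R$,*

$$\left|P\!\left(\frac{a'\nabla\ell(\theta_0)}{\sqrt{a'I(\theta_0)a}}\le r\;\middle|\;S\right)-\Phi(r)\right|\le Ch, \tag{6}$$

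$$\left|P\!\left(\frac{a'(\hat\theta-\theta_0)}{\sqrt{a'I(\hat\theta)^{-1}a}}\le r\;\middle|\;S\right)-\Phi(r)\right|\le Ch\,\big(d+|\log h|\big). \tag{7}$$

*Here $\Phi$ is the standard normal distribution function. The ratio in (7) may be defined arbitrarily when $\hat\theta$ does not exist.*

For the proof, see Appendix B. The constant does not depend on $N$, $T$, $\mathcal X$, $\theta_0$, the fixed effects, the kernels or the initial conditions. We do not evaluate it numerically. For fixed $d$, the ordinary $t$-ratio is asymptotically standard normal along every sequence of designs in which $h\to0$ in probability.

In Case I, $h=I(\rho_0)^{-1/2}$, and the rate in (6) is exact. The statistic $\sum_iU_i$ is integer valued, so by Chebyshev's inequality it has an atom of mass at least $3/(16\sqrt{I(\rho_0)}+4)$. Divergence of the information is thus necessary and sufficient for conditional asymptotic normality of the score.

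For this case the guarantee can also be stated through the information that the researcher observes.

**Corollary 2.** *There is an absolute constant $C$ such that, in Case I, for all $M\ge2$ and $\tau>0$,*

$$P\Big(\hat\rho\text{ exists},\ \ I(\hat\rho)\ge M,\ \ |\hat\rho-\rho_0|>\tau\, I(\hat\rho)^{-1/2}\Big)\le2\Phi(-\tau)+\frac{C\log M}{\sqrt M}.$$

For the proof, see Appendix B.

### 3.2 The Cost of Feedback

By (5), feedback enters the likelihood only through the log determinant. The next result bounds its derivatives for an individual with $K$ active states.

**Proposition 4.** *For all $\theta,a\in\mathbb R^d$ and every $T$,*

$$\big|a'\nabla_\theta\log\Delta(\mu(\theta))\big|\le\frac4\pi K\,\omega(a),\qquad\big|a'\nabla_\theta^2\log\Delta(\mu(\theta))\,a\big|\le\frac{16}{\pi^2}K\,\omega(a)^2.$$

For the proof, see Appendix B. At $\theta_0$, the gradient is the conditional mean of the static score. It is the exact counterpart, in this model, of the bias studied by Nickell (1981). The Hessian is the difference between the true conditional information and the information reported by the static logit. In Case I, that difference is less than two units per active state.

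The order $K$ is attained. In Case I, let $Y_0=0$ and take $K$ blocks of four periods. Block $j$ has states $(2j-1,2j-1,2j-1,2j)$ and outcomes $(0,1,1,0)$. Then $Z=(1+e^\rho)^K$ and $Z^C=(1+2e^\rho)^K$. At $\rho_0=0$, the static score has conditional mean $-K/6$ and standard deviation $\sqrt K/2$. Static inference therefore breaks down as $K$ grows, while (7) applies with $h=2/\sqrt K$.

### 3.3 Efficiency with a Fixed Number of Periods

Conditioning discards the distribution of $S$. We now show that this distribution yields no further moment conditions when the nuisance parameters are unrestricted.

**Assumption 3.1** (Finite supports and unrestricted nuisance parameters).

1. *$\mathcal X$ is finite, and $\alpha_i$ ranges over $\mathbb R^{\mathcal X}$.*
2. *The rows $G_i(\cdot\mid v)$ range freely over the strictly positive distributions on given finite sets $\Omega_v\subset\mathcal X\times\mathbb R^d$, each of which projects onto $\mathcal X$.*
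3. *For each $x$, there are $(x,w_0)\in\Omega_{(x,0)}$ and $(x,w_1)\in\Omega_{(x,1)}$ with $\theta'w_0\ne\theta'w_1$.*

The extra initial state of Case I is not counted in $\mathcal X$ here, and its transition stays fixed.

**Proposition 5.** *Fix $T$, $\theta$ and the initial condition, and let Assumptions 2.2, 2.3 and 3.1 hold. If a function $g$ of an individual's path has mean zero for all $(\alpha_i,G_i)$, then $E_\theta[g\mid S_i]=0$.*

For the proof, see Appendix B. Denny and Wright (1978) prove the corresponding completeness property for unrestricted Markov chains.

Efficiency follows by the argument of Godambe (1976). Suppose individuals are randomly sampled and Assumption 3.1 holds at $\theta_0$, hence near it. Let $g(\cdot,\theta)$ be a differentiable vector of moment functions that is valid for all nuisance parameters and initial conditions. Let $\ell_i$ be the $i$th term of $\ell$. Differentiating $E_\theta[g\mid S_i]=0$ gives $E[\nabla_\theta g]=-E[g\,\nabla\ell_i']$. By the Cauchy–Schwarz inequality,

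$$E[\nabla_\theta g]'\operatorname{Var}(g)^{-}E[\nabla_\theta g]\le\operatorname{Var}(\nabla\ell_i).$$

No GMM estimator based on such moments has a smaller asymptotic variance than $\hat\theta$.

This applies to Shin's discrete model in Case II whenever $(\rho,\beta)\ne0$ and the covariate takes at least two values. In Case I it applies when $\rho\ne0$ and the effect of the state is left unrestricted. We make no efficiency claim under the additional restriction $\alpha_i(x)=\alpha_i+\beta x$.

### 3.4 Extension

Shin's Proposition 4 uses a third conditional likelihood, in which the initial condition is exogenous and varies over the paths being compared. Split its denominator according to $V_0$. Within each part, $V_T$ and all the $k_x$ are fixed, and hence so is $\sum_tX_tY_t=\sum_xxk_x$. The denominator is therefore a weighted sum of at most $2|\mathcal X|$ expressions of the form (4). We do not prove Proposition 3 for that likelihood.

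## 4 Conclusion

The likelihood that eliminates heterogeneous Markovian feedback is the static conditional logit likelihood with a determinant correction. The correction can be computed in polynomial time, and its effect on the score and the information is bounded per state. Because the determinant has no zeros in a fixed strip, standard inference is valid whenever no single period dominates the information.

The argument uses two features of the model. The outcome is binary, which makes each state enter the Laplacian through a matrix of rank one. The law of motion is constant over time, which allows records to be reordered. Multinomial outcomes and time effects are not covered.

# Appendix

## A Generating Functions without Zeros in a Strip

We use the following special case of Theorem 2 of Eremenko and Fryntov (2021). For integer-valued variables it is due to Michelen and Sahasrabudhe (2019).

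**Theorem A.** *There is an absolute constant $C_0$ with the following property. If $Q$ is a bounded random variable with mean zero and variance one, and $Ee^{\zeta Q}\ne0$ for $|\operatorname{Im}\zeta|<\varepsilon$, then $\sup_r|P(Q\le r)-\Phi(r)|\le C_0/\varepsilon$.*

We also use an elementary formula. If $H(\zeta)=\sum_na_n\zeta^n$ has real coefficients and $\varrho$ is below its radius of convergence, then for $n\ge1$,

$$a_n\varrho^n=\frac2\pi\int_0^\pi\operatorname{Im}H(\varrho e^{\mathrm i\phi})\,\sin n\phi\;d\phi. \tag{8}$$

The next lemma combines the reflection argument of the two papers above with a coefficient inequality of Rogosinski (1932).

**Lemma 4.** *Let $f(\zeta)=\sum_jc_je^{\zeta u_j}$ be a finite sum with $c_j>0$ and $u_j$ real. If $f$ has no zero in $|\operatorname{Im}\zeta|<\varepsilon$, then $\psi=\log f$ satisfies $|\psi'''|\le(8/\varepsilon)\,\psi''$ on $\mathbb R$.*

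*Proof.* Fix $0<b<\varepsilon/2$. On the strip $0\le s\le b$, consider the harmonic function

$$g(r+\mathrm is)=\log|f(r+\mathrm is)|-\log|f(r+\mathrm i(2b-s))|.$$

It vanishes on $s=b$. It is nonnegative on $s=0$, because the $c_j$ are positive. It tends to zero uniformly as $r\to\pm\infty$, because one exponent then dominates. By the minimum principle, $g\ge0$.

Hence $\partial_sg\le0$ at $s=b$. That derivative equals $-2\operatorname{Im}\psi'(r+\mathrm ib)$, so $\operatorname{Im}\psi'\ge0$ on $0\le\operatorname{Im}\zeta<\varepsilon/2$.

Apply (8) to $H(\zeta)=\psi'(r+\zeta)$, for which $a_1=\psi''(r)$ and $a_2=\psi'''(r)/2$. Since $|\sin2\phi|\le2\sin\phi$ on $[0,\pi]$, we get $|a_2|\varrho\le2a_1$ for $\varrho<\varepsilon/2$. Let $\varrho\uparrow\varepsilon/2$. ∎

## B Proofs of Propositions and Lemmas

### Proof of Lemma 1

Let $\nu$ be a probability measure that dominates the countably many distributions $G(\cdot\mid v)$, with densities $g(\cdot\mid v)$. Identify a path with its ordered records and $V_T$. Give each record the measure (counting measure)$\,\otimes\,\nu$, and give $V_T$ counting measure. The joint density is zero unless the records link into a path from $V_0$ to $V_T$. When they do, it equals

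$$\exp(\theta'U)\;\exp\Big(\sum_x\alpha(x)k_x\Big)\prod_{t=1}^T\frac{g(X_t,W_t\mid V_{t-1})}{1+\exp(\alpha(X_t)+\theta'W_t)}.$$

Since $k_x=r_{(x,1)}+\mathbb 1\{V_T=(x,1)\}-\mathbb 1\{V_0=(x,1)\}$, every factor after the first is a function of $S$. The dominating measure is invariant under permutations of the records. The conditional law given $S$ is therefore proportional to the density on the distinct rearrangements, which gives (1). ∎

### Proof of Proposition 1

*Step 1: paths as Euler trails.* Label the records by their observed dates. Let

$$\mathcal Y=\Big\{y\in\{0,1\}^T:\sum_{t\in J_x}y_t=k_x\text{ for all }x\Big\}.$$

For $y\in\mathcal Y$, let $\Gamma(y)$ be the directed multigraph on $\mathcal V\cup\{V_T\}$ whose edge $t$ runs from $V_{t-1}$ to $(X_t,y_t)$. Its heads form the same multiset as $V_1,\dots,V_T$. Adding an edge from $V_T$ to $V_0$ therefore makes every in-degree equal to the corresponding out-degree.

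Consider an ordering of the labelled records that forms a path from $V_0$ to $V_T$. It assigns each record $t$ an outcome $y_t$, read from the first component of the next record, or from $V_T$ for the last record. The pairs $(X_t,y_t)$ then form the multiset $\{V_1,\dots,V_T\}$. So $y\in\mathcal Y$, and the ordering is an Euler trail of $\Gamma(y)$ from $V_0$ to $V_T$. Conversely, each such trail gives such an ordering, with $U=\sum_tW_ty_t$. Every path in $\mathcal D_s$ arises from exactly $\Pi$ orderings.

*Step 2: counting trails.* We use two classical results (Stanley, 1999, Section 5.6).

* By the BEST theorem, a balanced directed multigraph without isolated vertices has $A\prod_v(\text{outdegree}(v)-1)!$ Euler circuits up to rotation. Here $A$ is the number of spanning trees directed toward any fixed root.
* By the matrix-tree theorem, $A$ is the determinant of the out-degree Laplacian with the root's row and column deleted.

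Both counts are zero for a disconnected graph. Take $V_T$ as the root, and cut each circuit at the added edge. That edge affects only the deleted row, so $A=\Delta(y)$. The out-degree is $r_v$ at $v\in\mathcal V$ and $r_{V_T}+1$ at the root. Hence

$$Z(\theta)=c\sum_{y\in\mathcal Y}\Delta(y)\prod_tz_t^{y_t}. \tag{9}$$

*Step 3: averaging the determinant.* Fix $x$ and the coordinates of $m$ outside $J_x$. By (3), $L(m)=L_0-pq'$, where

$$p=\sum_{t\in J_x}m_t\,\delta_{V_{t-1}},\qquad q=\delta_{(x,1)}-\delta_{(x,0)},$$

and $L_0$ does not depend on $m_{J_x}$. Thus $\Delta(m)=\det L_0-q'\operatorname{adj}(L_0)\,p$ is an affine function of the entire block $m_{J_x}$.

The weights $\prod_tz_t^{y_t}/Z^C(\theta)$ on $\mathcal Y$ are a product over blocks. In each block they sum to one and give $y_t$ the mean $\mu_t(\theta)$. Averaging one block at a time gives

$$\sum_{y\in\mathcal Y}\Delta(y)\prod_tz_t^{y_t}=Z^C(\theta)\,\Delta(\mu(\theta)).$$

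Together with (9), this proves (4). ∎

### Proof of Lemma 2

An inactive state contributes the nonzero factor $1$ or $\prod_{t\in J_x}z_t$ to $Z^C$, and it has $\mu_t=Y_t$.

For an active state, write its variables as $z=(z_1,\dots,z_n)$, and let $\mathcal C$ be the sector containing them. Both $\mathcal C$ and its image under $\zeta\mapsto1/\zeta$ are closed under addition.

We claim that $e_k(z)\ne0$ and $e_k(z)/e_{k-1}(z)\in\mathcal C$ for all $n\ge k\ge1$ and $z\in\mathcal C^n$. For $k=1$ this is immediate. For $k\ge2$, the induction hypothesis gives $e_{k-1}(z)\ne0$ and $b_t=e_{k-1}(z_{-t})/e_{k-2}(z_{-t})\in\mathcal C$. Moreover,

$$k\,e_k(z)=\sum_tz_t\,e_{k-1}(z_{-t}),\qquad e_{k-1}(z)=e_{k-1}(z_{-t})\,(1+z_t/b_t).$$

Dividing, as in Marcus and Lopes (1957), we obtain

$$k\,\frac{e_k(z)}{e_{k-1}(z)}=\sum_t\Big(\frac1{z_t}+\frac1{b_t}\Big)^{-1}\in\mathcal C.$$

This proves the claim.

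Now take $k=k_x$, so that $0<k<n$. The first identity above gives $\sum_t\mu_t=k$. Also $1-\mu_t=e_k(z_{-t})/e_k(z)\ne0$, and

$$\frac{\mu_t}{1-\mu_t}=\frac{z_t}{e_k(z_{-t})/e_{k-1}(z_{-t})}.$$

This is a ratio of two elements of $\mathcal C$, so it has positive real part. Therefore

$$\operatorname{Re}\mu_t-|\mu_t|^2=|1-\mu_t|^2\operatorname{Re}\frac{\mu_t}{1-\mu_t}>0.$$

Summing over $t$ gives $\sum_t|\mu_t|^2<k$. ∎

### Proof of Lemma 3

Let $m\in\mathcal M$, and suppose $L(m)f=0$ for some $f\in\mathbb C^{\mathcal V}$. Write $f(v)=\delta_v'f$ for every $v$, so that $f(V_T)=0$. Put

$$D_x=f(x,1)-f(x,0),\qquad a_t=f(V_{t-1}),\qquad b_t=f(X_t,0)+m_tD_{X_t}.$$

The equation $\bar f'L(m)f=0$ reads $\sum_t\bar a_t(a_t-b_t)=0$. Hence

$$\sum_t|a_t-b_t|^2=\sum_t|b_t|^2-\sum_t|a_t|^2.$$

Because $f(V_T)=0$,

$$\sum_{t=1}^T|a_t|^2=|f(V_0)|^2+\sum_{t=1}^T|f(V_t)|^2.$$

Next, $f(V_t)=f(X_t,0)+Y_tD_{X_t}$, and both $Y_t$ and $m_t$ sum to $k_x$ over $J_x$. The cross terms therefore cancel in

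$$\sum_{t\in J_x}\big(|f(V_t)|^2-|b_t|^2\big)=|D_x|^2\Big(k_x-\sum_{t\in J_x}|m_t|^2\Big).$$

The right side is zero for an inactive state. Combining the last three displays yields

$$\sum_t|a_t-b_t|^2+|f(V_0)|^2+\sum_{x\text{ active}}|D_x|^2\Big(k_x-\sum_{t\in J_x}|m_t|^2\Big)=0.$$

Each bracket is positive. So $a_t=b_t$ for all $t$, and $D_x=0$ for every active $x$. In inactive states $m_t=Y_t$. It follows that $b_t=f(V_t)$ in every period, and hence $f(V_{t-1})=f(V_t)$ for all $t$. Since $f(V_T)=0$ and the path visits all of $\mathcal V$, we conclude that $f=0$. ∎

### Proof of Proposition 2

At $\theta+\mathrm i\eta$, the number $z_t$ has argument $\eta'W_t$. Within an active state, these arguments span an interval shorter than $\pi/2$. Lemma 2 gives $Z^C\ne0$ and $\mu\in\mathcal M$. Lemma 3 gives $\Delta(\mu)\ne0$, and (4) completes the proof. ∎

### Proof of Proposition 3

Condition on $S$ throughout, and write $I=I(\theta_0)$. Let

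$$\xi=I^{-1/2}\nabla\ell(\theta_0),\qquad\varphi(b)=\log E\big[e^{b'\xi}\mid S\big].$$

By Lemma 1 and Assumption 2.1, $\xi$ takes finitely many values and has mean zero and identity covariance matrix. Up to a nonvanishing factor, $E[e^{b'\xi}\mid S]$ equals $\prod_iZ_i(\theta_0+I^{-1/2}b)$.

For a unit vector $u$, every individual satisfies $\omega(I^{-1/2}u)\le h$. Proposition 2 therefore gives, for all real $b$,

$$E\big[e^{(b+\zeta u)'\xi}\mid S\big]\ne0\qquad\text{when }|\operatorname{Im}\zeta|<\frac{\pi}{2h}. \tag{10}$$

*Step 1: the score.* By (10) with $b=0$ and Theorem A, the distribution function of $u'\xi$ is within $C_0h$ of $\Phi$ for every unit vector $u$. Taking $u$ proportional to $I^{1/2}a$ proves (6).

*Step 2: the Hessian.* We use a third-derivative bound in the manner of Bach (2010). By (10) and Lemma 4, the cubic form $B(u)=D^3\varphi(b)[u,u,u]$ satisfies

$$|B(u)|\le\frac{16h}{\pi}\,\|\nabla^2\varphi(b)\|\,|u|^3.$$

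We also have $6\,D^3\varphi(b)[u,u,v]=B(u+v)-B(u-v)-2B(v)$. So the derivative of $\nabla^2\varphi$ in any unit direction has operator norm at most $q\|\nabla^2\varphi\|$, where $q=16h$.

Gronwall's inequality gives $\|\nabla^2\varphi(b)-\mathrm{Id}\|\le e^{q|b|}-1$. Thus, for $|b|\le1/(4q)$,

$$\|\nabla^2\varphi(b)-\mathrm{Id}\|\le2q|b|,\qquad|\nabla\varphi(b)-b|\le q|b|^2,\qquad\frac{|b|^2}4\le\varphi(b)\le|b|^2. \tag{11}$$

*Step 3: the tail.* Let $R^2=16(2d+|\log h|)$. We may assume that $h(d+|\log h|)$ is below a small absolute constant, since otherwise (7) is trivial. Then $h<1$ and $16qR<1$.

The unit sphere has a $1/2$-net with at most $5^d$ points. If $|\xi|>R$, then $u'\xi>R/2$ for some $u$ in the net. Markov's inequality with $b=Ru/4$, together with (11), gives

$$P(|\xi|>R\mid S)\le5^de^{-R^2/16}\le h.$$

*Step 4: the estimator.* Suppose $|\xi|\le R$. The function

$$\ell(\theta_0+I^{-1/2}b)-\ell(\theta_0)=b'\xi-\varphi(b)$$

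is strictly concave and vanishes at $b=0$. By (11), it is negative for $4R<|b|\le1/(4q)$. It therefore has a unique maximizer $\hat b$, and $|\hat b|\le4R$. Since $\nabla\varphi(\hat b)=\xi$, we have $|\hat b-\xi|\le16qR^2$.

Let $u$ be the unit vector in the direction of $I^{-1/2}a$. The ratio in (7) equals

$$u'\hat b\,\big(u'\nabla^2\varphi(\hat b)^{-1}u\big)^{-1/2}.$$

By (11), the second factor is within $8qR$ of one. The ratio is thus within $48qR^2$ of $u'\xi$. Since $\Phi$ is 1-Lipschitz, the left side of (7) is at most $C_0h+h+48qR^2$, which is of the stated order. ∎

### Proof of Corollary 2

Condition on $S$. If $I(\rho_0)\ge M/2$, then $h\le\sqrt{2/M}\le1$. The function $h(1+|\log h|)$ is increasing on $(0,1]$, so (7) gives the bound.

Suppose instead that $I(\rho_0)<M/2$. Proposition 2 and Lemma 4 give $|I'|\le6I$. If $I(\hat\rho)\ge M$, then $I\ge M/2$ within distance $1/10$ of $\hat\rho$, so $|\hat\rho-\rho_0|>1/10$. Hence

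$$\ell(\hat\rho)-\ell(\rho_0)=\int_{\rho_0}^{\hat\rho}(r-\rho_0)\,I(r)\,dr\ge\frac M{400}.$$

The left side is the Legendre transform of the conditional cumulant generating function of $\sum_iU_i$, evaluated at $\sum_iU_i$. Applying Chernoff's bound to each tail shows that this event has probability at most $2e^{-M/400}$. That is at most $C\log M/\sqrt M$ for a suitable $C$. Averaging over $S$ completes the proof. ∎

### Proof of Proposition 4

Define $m^0\in\mathcal M$ by $m^0_t=k_x/n_x$ for $t\in J_x$. For an active state, the constraints defining $\mathcal M$ can be written as

$$\sum_{t\in J_x}(m_t-m_t^0)=0,\qquad\sum_{t\in J_x}|m_t-m^0_t|^2<k_x-\frac{k_x^2}{n_x}.$$

So $\mathcal M$ is a product of $K$ complex balls centered at $m^0$.

For $m\in\mathcal M$, let $m^j$ agree with $m$ on the first $j$ active blocks and with $m^0$ elsewhere. The function

$$\zeta\mapsto\Delta\big(m^{j-1}+\zeta(m^j-m^{j-1})\big)$$

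is affine, by Step 3 of the proof of Proposition 1. By Lemma 3, it has no zero in $|\zeta|\le1$. Hence $R_j(m)=\Delta(m^j)/\Delta(m^{j-1})$ satisfies $|R_j(m)-1|<1$.

Using principal logarithms, put

$$H(\zeta)=\sum_{j=1}^K\operatorname{Log}R_j\big(\mu(\theta+\zeta a)\big).$$

By Lemma 2, $H$ is analytic for $|\zeta|<\pi/(2\omega(a))$, and $|\operatorname{Im}H|\le K\pi/2$ there. For real $\zeta$, it is real and differs from $\log\Delta(\mu(\theta+\zeta a))$ by a constant.

Formula (8) bounds its Taylor coefficients by $|a_n|\varrho^n\le2K$. Let $\varrho\uparrow\pi/(2\omega(a))$, and use $H'(0)=a_1$ and $H''(0)=2a_2$. ∎

### Proof of Proposition 5

Let $\gamma(S)=E_\theta[g\mid S]$. By Lemma 1, $\gamma$ does not depend on $(\alpha,G)$, and it has mean zero for all their values.

*Step 1: a parametrization.* Take a positive variable $H(v,x,w)$ for each $v\in\mathcal X\times\{0,1\}$ and $(x,w)\in\Omega_v$. Define the positive matrix $A=A(H)$ of order $n=2|\mathcal X|$ by

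$$A_{v,(x,y)}=\sum_{w:(x,w)\in\Omega_v}H(v,x,w)\,e^{y\theta'w}.$$

Let $\lambda_H$ be its Perron root and $p$ a positive right eigenvector. Set

$$e^{\alpha(x)}=\frac{p(x,1)}{p(x,0)},\qquad G(x,w\mid v)=\frac{H(v,x,w)\,\{p(x,0)+e^{\theta'w}p(x,1)\}}{\lambda_H\,p(v)}.$$

These are admissible nuisance parameters. A step from $v$ to $(x,w,y)$ has probability $H(v,x,w)e^{y\theta'w}p(x,y)/(\lambda_Hp(v))$.

The ratios of $p$ telescope along a path. Up to a factor common to all $s$, the probability $P(S=s)$ is therefore $Z_s(\theta)H^sp(V_T)$. Here $Z_s$ is the sum in (1), and $H^s$ is the product of the variables of the records. The same holds in Case I, with the fixed first record omitted from $H^s$. Consequently, for all positive $H$,

$$\sum_vD_v(H)\,p(v)=0,\qquad D_v(H)=\sum_{s:V_T=v}\gamma(s)Z_s(\theta)H^s. \tag{12}$$

The monomials in $D_v$ are distinct, so it suffices to show that each $D_v$ is the zero polynomial.

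*Step 2: irreducibility.* We show that $\chi(\lambda,H)=\det(\lambda\,\mathrm{Id}-A(H))$ is irreducible. It is homogeneous, and it has degree at most one in each group of variables $H(v,\cdot,\cdot)$. In a factorization into two nonconstant factors, both are therefore homogeneous, and each group occurs in at most one of them.

Set $H((x,y),x,w_y)=1$ for the points given by part 3 of Assumption 3.1, and set all other variables to zero. Then $A$ is block diagonal and nonsingular. So $\lambda$ does not divide $\chi$, and each factor contains some group, say those of $v$ and $v'$ respectively.

Now set $\lambda=1$ and set all other groups to zero. Then

$$(1-A_{vv})(1-A_{v'v'})-A_{vv'}A_{v'v}$$

is a function of the first group times a function of the second. Setting each group to zero in turn shows that this product must equal $(1-A_{vv})(1-A_{v'v'})$. That is impossible, since $A_{vv'}A_{v'v}$ is not the zero polynomial.

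Thus $\chi$ is irreducible. By Gauss's lemma, it is also irreducible as a polynomial in $\lambda$ over the field $\mathbb R(H)$.

*Step 3: conclusion.* Let $Q_v(\lambda,H)$ be entry $v$ of the row vector $D(H)'\operatorname{adj}(\lambda\,\mathrm{Id}-A(H))$. It has degree at most $n-1$ in $\lambda$, and its coefficient on $\lambda^{n-1}$ is $D_v$. At $\lambda=\lambda_H$, every column of the adjugate is a multiple of $p$. So (12) gives $Q_v(\lambda_H,H)=0$.

If $Q_v$ were nonzero, it would be coprime to $\chi$ over $\mathbb R(H)$. Some polynomial combination of $Q_v$ and $\chi$ would then be a nonzero polynomial in $H$ alone. Substituting $\lambda=\lambda_H$ shows that this polynomial vanishes for every positive $H$, a contradiction. Hence $D_v=0$ for all $v$, and $\gamma=0$. ∎
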